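\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\ReLU}{ReLU}

\title[Two Extra Neurons]{Two Extra Neurons: Classifying All Data in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A leaky ReLU network that is no wider than its input cannot classify nested or linked data. The known general remedy adds a neuron to every hidden layer. We show that in dimension three it is enough to add two neurons to the whole network. Any finite family of disjoint compact subsets of $\R^3$ is classified without error by a network in which two hidden layers have width $4$ and all others have width $3$. In the plane one extra neuron suffices, and this is optimal. The proof is topological: two fixed gluing maps, each applied once between homeomorphisms, undo all knotting, linking and nesting in $\R^3$.
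\end{abstract}

\maketitle

\section{Introduction}

A classification network has to undo whatever entanglement exists between the classes. Hajij and Istvan \cite{HI,HI2} treated this as a problem in topology and asked what constraints the shape of the data places on the architecture. They proved that a first layer narrower than the input fails on some data. They also observed experimentally that a trained network glues distant parts of its input together.

For the leaky ReLU, gluing has a price. A square layer is generically a homeomorphism and glues nothing, so gluing is paid for with neurons in excess of the input dimension. We call these \textit{extra neurons}. When depth is free, their total number measures what the topology of the data demands of the architecture. One would expect this number to grow with the Betti numbers of the classes, the depth of their nesting, or the complexity of their knotting. On the line it does grow without bound.

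In this article we show that it stays bounded in the plane and in space. Our main result, Theorem \ref{main}, says that \textit{all} labeled data in $\R^3$, with any number of labels, can be classified by a network with hidden widths
\[
3,\dots,3,\,4,\,3,\dots,3,\,4,\,3,\dots,3 .
\]
The classes may be arbitrary disjoint compact sets. Only the lengths of the three narrow runs and the weights depend on them. For planar data and for links, one extra neuron is enough. We also deduce that residual networks on $\R^3$ with at most three hidden neurons per block classify all data.

The proof reads the data as a movie of planar slices. The first extra neuron removes all nesting from every slice. The difficulty is to do this continuously while nested parts of the slice braid around each other. The second extra neuron removes the linking that remains.

\section{Previous Work}

Olah \cite{Olah} explained why nested and linked classes defeat narrow networks. General obstructions at width $n$ for inputs in $\R^n$ were proved in \cite{HS,Johnson,NMH}. Hanin and Sellke \cite{HS} showed that width $n+1$ is universal for scalar functions with the ReLU, and the same holds for the leaky ReLU \cite{CW}. In their construction the number of layers of width $n+1$ grows without bound as the classes approach each other. Relations between network size and Betti numbers are studied in \cite{GS,LY}. We know of no earlier construction that classifies all data in $\R^3$ with a bounded number of extra neurons.

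The closest work is that of Ren and Lim \cite{RL}, who study networks of width three. They prove that monotone activations cannot separate curves with nonzero linking number, and they show how folding, for instance by a skip connection, unlinks the Hopf link. Our second gluing map is such a fold. We also use the fact that narrow leaky ReLU networks approximate diffeomorphisms \cite{DLJC,Hwang}, which is applied to the separation of compact sets in \cite{YZZ}. Residual networks on $\R^n$ with one neuron per block are universal in $L^1$ \cite{LJ}, a norm that tolerates misclassified points. The uniform guarantee in \cite{ZZY} requires a state space of dimension $n+1$.

Our first gluing map is a piecewise linear version of the swallowtail family of singularity theory \cite{Cerf}. The idea of using spare sheets of a fixed map to realize arbitrary crossings is modeled on Montesinos's use of threefold branched covers \cite{Mont}, although we use none of his results.

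\section{Background}

Fix $0<\alpha<1$ and let $\sigma(t)=\max(t,\alpha t)$ act on vectors coordinatewise. A \textit{network} on $\R^n$ is a map
\[
Net=A\circ f_L\circ\cdots\circ f_1,\qquad f_i=\sigma\circ A_i:\R^{n_{i-1}}\to\R^{n_i},
\]
where $A$ and the $A_i$ are affine, $n_0=n$, and all $n_i\ge n$. It has $\sum_i(n_i-n)$ \textit{extra neurons}, and it is \textit{narrow} if it has none. After a softmax, a network with $d$ outputs assigns the label $l$ to a point when its $l$-th output is strictly the largest.

We need one known approximation theorem.

\begin{theorem}\label{known}
For $n=2,3$, every homeomorphism of $\R^n$ is a limit of narrow networks $\R^n\to\R^n$, uniformly on compact sets.
\end{theorem}

For diffeomorphisms see \cite{Hwang,DLJC}. In these dimensions every homeomorphism is a limit of diffeomorphisms \cite{Moise,Munkres}. Fixing the slope $\alpha$ is no restriction. Indeed $\sigma^{-1}(t)=-\sigma(-t)/\alpha$, so networks of width one realize all increasing piecewise linear functions whose slopes are powers of $\alpha$, and these approximate any other leaky ReLU.

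In the plane we use coordinates $(s,x)$. A set \textit{lies over} an interval if its projection to the $s$-axis is contained in that interval. A \textit{circle} is a Jordan curve and a \textit{disc} is a closed Jordan domain. An \textit{isotopy} is an isotopy of the plane starting at the identity. Besides isotopy extension, we use three standard facts of planar topology \cite{Moise,FM}.

\begin{enumerate}
\item[(T1)] Two finite systems of disjoint circles with the same nesting relations are related by a compactly supported homeomorphism.
\item[(T2)] Let $B_1,\dots,B_m$ be discs lying over disjoint intervals, numbered from left to right, in the interior of a disc $B$. A homeomorphism supported in $B$ that permutes the $B_j$ determines a braid, compatibly with composition. The braid group is generated by the half twists $T_i$ exchanging $B_i$ and $B_{i+1}$. If the braid is trivial, the homeomorphism is the end of an isotopy supported in $B$ that preserves each $B_j$ as a set.
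\item[(T3)] Let $E$ be a disc in the interior of a disc $N$, or a core circle in the interior of a closed annulus $N$. A compact set disjoint from $E$ can be moved off $N$ by an isotopy that fixes $E$ pointwise and is supported in any given neighborhood of $N$. We call this \textit{clearing $N$ around $E$}.
\end{enumerate}

\section{Data and Its Slices}

\subsection{Labeled Sets}

The classes of topologically labeled data in the sense of \cite{HI} are disjoint and compact, and this is all we use. A \textit{labeled set} is a family $X=(X_1,\dots,X_d)$ of pairwise disjoint compact sets, called its \textit{classes}. We also write $X$ for their union. Maps act class by class. Whenever we treat an image as a labeled set, the disjointness of its classes is part of the claim. A network \textit{classifies} $X$ if, for each $l$, it assigns the label $l$ to every point of $X_l$.

In space we use coordinates $(s,x,y)$. The \textit{slice} of $X\subset\R^3$ at $y$ is the planar labeled set $\{(s,x):(s,x,y)\in X\}$.

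\subsection{Fences}

\begin{definition}
Let $Z$ be a labeled set in the plane. A \textit{fence} for $Z$ is a finite system $C$ of disjoint circles, disjoint from $Z$, such that no component of $\R^2\setminus C$ meets two classes. The fence is \textit{simple} if its circles bound pairwise disjoint discs that cover $Z$. We say that $Z$ is \textit{split} if it has a simple fence. We say that $Z$ is \textit{sorted} if
\[
(s,x)\in Z_l,\quad (s,x')\in Z_{l'},\quad l<l'\qquad\Longrightarrow\qquad |x|<|x'|.
\]
\end{definition}

Being split and being sorted both pass to labeled subsets.

\begin{lemma}\label{fences}
Let $Z$ be a labeled set in the plane.
\begin{enumerate}
\item[(a)] $Z$ has a fence in any given neighborhood of $Z$.
\item[(b)] If $Z$ is covered by pairwise disjoint simply connected domains, each meeting at most one class, then $Z$ has a simple fence inside these domains.
\end{enumerate}
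\end{lemma}

\begin{proof}
For (a), take the boundaries of small disjoint polygonal subsurfaces containing the classes in their interiors. For (b), only finitely many of the domains meet $Z$, and each meets it in a compact set. Each domain is homeomorphic to the plane, so it contains a disc with this compact set in its interior.
\end{proof}

\section{Classification by Two Gluing Maps}

The \textit{fold} $F$ and the \textit{switch} $S$ are the following maps of the plane:
\[
F(s,x)=(s,|x|),\qquad S(s,x)=(s,W(s,x)),\qquad W(s,x)=\min\big(|x+1|+s,\ |x-1|-s\big).
\]
We write $(s,w)$ for coordinates in the target of $S$. For $|s|<1$, the function $W(s,\cdot)$ has a valley of height $s$ at $x=-1$, a valley of height $-s$ at $x=1$, and a ridge of height $1$ between them. For $|s|\ge1$ only the lower valley remains. We will use the higher valley as a siding, where one part of the data can wait while another part passes.

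\subsection{Data in the Plane}

A \textit{tall block} is a set
\[
\{(s,x):a\le s\le b,\ W(s,x)\le H\},\qquad a<b,\quad H>1.
\]
It is a disc because $H$ exceeds the height of the ridge. Put $\eps=1/20$ and define the squares
\begin{align*}
P(u)&=[u-\eps,u+\eps]\times[-1-\eps,-1+\eps]\qquad(-2\le u\le\tfrac12),\\
Q&=[\tfrac14-\eps,\tfrac14+\eps]\times[1-\eps,1+\eps].
\end{align*}
Then $W=|x+1|+s$ on $P(u)$ and $W=|x-1|-s$ on $Q$. A \textit{low block} is an axis-parallel rectangle contained in one of these squares and symmetric about the horizontal midline of that square.

A \textit{block system} is a finite family of blocks in which any two either lie over disjoint intervals or are nested, one in the interior of the other. We identify it with its system of boundary circles. It is \textit{standard} if all its blocks are tall. By (T1), every finite system of disjoint circles can be made standard by a compactly supported homeomorphism. A \textit{cluster} is a block together with all the blocks inside it.

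The \textit{shadow} $\Sh B$ of a block $B$ is the set of points on or vertically below $S(B)$. We call $B$ \textit{exposed} if $S^{-1}(\Sh B)=B$. The formula for $W$ shows that tall blocks are exposed, and so are the low blocks in $P(-2)$ and in $Q$. For general $u$ it gives
\begin{equation}\label{junk}
S^{-1}(\Sh P(u))=P(u)\cup J(u),\qquad J(u)=\{|s-u|\le\eps,\ |x-1|\le2s+\eps\}.
\end{equation}

\begin{lemma}\label{exposed}
If a system of exposed blocks is a fence for $Z$, then $S(Z)$ is split.
\end{lemma}

\begin{proof}
Each complementary region of the fence has the form $U=\Int B\setminus\bigcup_jB_j$, where the $B_j$ are the maximal blocks in the interior of $B$. For the unbounded region, take $B=\Sh B=\R^2$. Put
\begin{equation}\label{ustar}
U^*=\Int(\Sh B)\setminus\bigcup_j\Sh B_j .
\end{equation}
This is an open half-strip, or the plane, with finitely many closed downward half-strips removed from inside it. Hence it is a simply connected domain. Shadows are nested or disjoint exactly as the blocks are, so the sets $U^*$ are pairwise disjoint. Since the $B_j$ are exposed, $S(U)\subset U^*$. Now apply Lemma \ref{fences}(b).
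\end{proof}

\begin{proposition}\label{plane}
For every labeled set $Z$ in the plane there are homeomorphisms $\phi_1,\phi_2$ such that the second coordinate of $\phi_2\circ S\circ\phi_1$ differs from $l$ by less than $1/4$ on $Z_l$, for all $l$.
\end{proposition}

\begin{proof}
Let $\phi_1$ make a fence of $Z$ standard. Then $S\phi_1(Z)$ has a simple fence. By (T1), its discs can be moved to small discs at the heights given by their labels.
\end{proof}

\subsection{Moving Between Standard Positions}

To treat all slices of a set in space at once, we must pass continuously between different choices of $\phi_1$.

\begin{definition}
Let $C$ be a finite system of disjoint circles. A homeomorphism $h$ is \textit{admissible} for $C$ if, for every labeled set $Z$ with fence $C$, there is an isotopy $h_t$ ending at $h$ such that $Sh_t(Z)$ is split for all $t$.
\end{definition}

If $h$ is admissible for $C$, then $h^{-1}$ is admissible for $h(C)$. If moreover $k$ is admissible for $h(C)$, then $kh$ is admissible for $C$. There are two elementary admissible moves.

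\medskip
\noindent\textit{Slides.} A \textit{slide} is an isotopy during which a standard system remains standard. Its end is admissible by Lemma \ref{exposed}. The \textit{pattern} of a block system is the sequence of opening and closing brackets given by the left and right ends of its blocks along the $s$-axis. Two standard systems with the same pattern are related by a slide: interpolate the parameters $(a,b,H)$ linearly and extend to an isotopy. If only blocks inside $B$ move, the slide can be supported in $B$.

\medskip
\noindent\textit{Inflations.} Consider a block system containing a cluster of low blocks, and suppose that every block surrounding the cluster is tall. We make its blocks tall one at a time, outermost first. Given the next low block $B'$, choose a tall block $B''$ over a slightly larger interval such that replacing $B'$ by $B''$ again gives a block system. The circles $\partial B'$ and $\partial B''$ are core circles of an annulus $N$ that meets no other circle of the system. Fix an isotopy supported in $N$ that carries $\partial B'$ to $\partial B''$. The composite of these isotopies is an \textit{inflation}. It preserves the pattern, and its support lies over an interval only slightly larger than that of the cluster.

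Given $Z$, we precede each of these isotopies by clearing $N$ of $Z$ around $\partial B'$. During a clearing all circles are fixed, and while a circle moves $Z$ is fixed. So if all blocks are exposed, the image of $Z$ under $S$ stays split, by Lemma \ref{exposed}.

The clearings depend on $Z$, but this causes no difficulty. Deforming each clearing back to the identity changes the final homeomorphism without changing its restriction to $C$. When the final blocks are exposed, Lemma \ref{exposed} lets us append this deformation to the isotopy. Thus \textit{inserting clearings that fix all circles is allowed in a proof of admissibility}. In particular, inflations in a system of exposed blocks are admissible, and so are their inverses.

\medskip
The next lemma is the main step.

\begin{lemma}\label{exchange}
Let $C$ be a standard system, $B$ one of its blocks, and $B_1,\dots,B_m$ the maximal blocks in the interior of $B$, from left to right. Each of the braids $T_i^{\pm1}$ is induced by an admissible homeomorphism $h$ that is supported in $B$, permutes the $B_j$, and takes $C$ to a standard system.
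\end{lemma}

\begin{proof}
We first put $B$ in a convenient place. Given an isotopy $\theta_t$ of the $s$-axis, map the vertical line over $s$ to the one over $\theta_t(s)$ as follows. Use the increasing affine map between the intervals $\{W\le1\}$, and translations on the two remaining rays. This preserves $W$ where $W\ge1$, so it is a slide of every standard system. After conjugating by such a slide, we may assume that the interval of $B$ contains $[-5,1]$ in its interior, that $B_i$ and $B_{i+1}$ lie over $(-5,1)$, and that the intervals of the other $B_j$ miss $[-5,1]$.

Consider the triangle
\[
\Delta=\{s\le0.6,\ |x-1|\le2s+2\eps\}.
\]
Its interior contains $Q$ and all the sets $J(u)$. On $\Delta$ we have $W\le0.7$ and $x\ge-0.3$. So $\Delta$ lies in the interior of $B$, away from all the squares $P(u)$.

Call the clusters of $B_i$ and $B_{i+1}$ the first and second clusters. Let $Z$ have fence $C$. We perform the following motion inside $B$, and keep the name $Z$ for the moving set.

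\begin{enumerate}
\item By a slide and two inverse inflations, turn the first and second clusters into low clusters with outer blocks $P(-2)$ and $Q$. Then clear $\Delta$ of $Z\setminus Q$ around $Q$.
\item Translate the first cluster through the squares $P(u)$, from $u=-2$ to $u=1/2$. Use an isotopy supported in a thin neighborhood of these squares.
\item Inflate the second cluster. Then move it to the left, through tall clusters, until it lies over $(-5,-3)$. These isotopies, including the clearings in the inflation, can be supported in $\{s<0.4\}$. They therefore fix $P(1/2)$ and $J(1/2)$.
\item Clear $\Delta$ around the trapezoid $J(1/2)$. This is possible because $Z$ still misses $J(1/2)$, and it fixes all circles because none now meets $\Delta$. Then translate the first cluster back to $P(-2)$, as in step (2).
\item Inflate the first cluster. Slide the two clusters so that the outer block of the second becomes $B_i$ and that of the first becomes $B_{i+1}$.
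\end{enumerate}

We check that $S(Z)$ stays split. In steps (1) and (5) all blocks are exposed, so this has already been shown. In steps (2)--(4) we may ignore the times at which an inflation is moving a circle, since $Z$ is then stationary. At any other time, let $P(u)$ be the outer block of the first cluster. All blocks outside that cluster are exposed. Let $U_0$ be the region just inside $\partial B$. By construction,
\begin{equation}\label{clear}
Z\cap U_0\cap J(u)=\emptyset .
\end{equation}

Define $U^*$ by \eqref{ustar} for every region $U$, with one change: for the regions inside $P(u)$, intersect $U^*$ with the half-plane $\{w>s-\eps\}$. These sets are again simply connected domains. They are pairwise disjoint. Indeed, the only possible new overlap is between the shadows of $P(u)$ and $Q$ in step (2), and on $\Sh Q$ we have $w\le-s+\eps<s-\eps$.

It remains to see that $S(Z\cap U)\subset U^*$. For regions inside $P(u)$ this holds because $W=|x+1|+s$ there. For $U_0$ it follows from \eqref{junk} and \eqref{clear}. For all other regions it follows from exposedness. So $S(Z)$ is split, by Lemma \ref{fences}(b).

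Only the clearings depend on $Z$, so the motion without them ends at an admissible homeomorphism. The maximal discs inside $B$ lie over disjoint intervals throughout, except for one passage in step (2), where $P(u)$ passes $Q$ with smaller $x$. Hence the braid is a half twist $T_i^{\pm1}$, with a sign that does not depend on the contents of the clusters.

To obtain the other sign, apply the construction to a standard system in which the patterns of the two clusters have been interchanged. It ends at a system with the pattern of $C$. Slide that system to $C$ inside $B_i\cup B_{i+1}$, and invert the resulting homeomorphism.
\end{proof}

\begin{proposition}\label{connected}
If $C$ and $h(C)$ are standard and $h$ has compact support, then $h$ is admissible for $C$.
\end{proposition}

\begin{proof}
Given $Z$, we may add to $C$ a tall block whose interior contains $Z$, $C$ and the support of $h$. So it suffices to treat the case where $h$ is supported in a block $B$ of $C$. We use induction on the number of blocks in the interior of $B$. Let $B_1,\dots,B_m$ be the maximal ones, where $m=0$ is allowed. We may compose $h$ on the left with admissible maps supported in $B$ that keep the system standard.

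After composing with a slide, $h$ permutes the $B_j$. After composing with maps from Lemma \ref{exchange}, its braid is trivial. By (T2), there is then an isotopy ending at $h^{-1}$ that is supported in $B$ and preserves every $B_j$. Keep this isotopy outside the interiors of the $B_j$. Inside each $B_j$, replace it by an isotopy with the same boundary values, supported in a collar of $\partial B_j$ that misses the other circles of $h(C)$. The modified isotopy preserves $h(C)$, so it is a slide.

After composing with this slide, $h$ is supported in $B_1\cup\dots\cup B_m$. Write $h=h_m\cdots h_1$ with $h_j$ supported in $B_j$. Each partial product takes $C$ to a standard system, so each factor is admissible by induction.
\end{proof}

\subsection{Data in Space}

The following lemma assembles the slices. In it the word ``fence'' may be read throughout either as ``fence'' or as ``simple fence''.

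\begin{lemma}\label{patch}
Let $\mathcal P$ be a property of planar labeled sets that passes to labeled subsets. Suppose that whenever $Z$ has a standard fence $C$, and $h$ is compactly supported with $h(C)$ standard, there is an isotopy $h_t$ ending at $h$ such that every $h_t(Z)$ has $\mathcal P$. Let $X\subset\R^3$ be a labeled set, each slice of which has a fence. Then there is a homeomorphism $\Phi$ of $\R^3$ such that every slice of $\Phi(X)$ has $\mathcal P$.
\end{lemma}

\begin{proof}
Say that a system of circles \textit{serves} a compact interval $I$ if it is a fence for the classwise union of the slices at $y\in I$. The classes are compact, so a fence for the slice at $y$ serves a neighborhood of $y$. Hence there are $y_0<\dots<y_N$, with $X\subset\R^2\times(y_0,y_N)$, and systems $C_i$ serving $[y_{i-1},y_i]$.

We can arrange that consecutive systems are disjoint. The slice at $y_i$ has a fence disjoint from $C_i\cup C_{i+1}$. For ordinary fences this is Lemma \ref{fences}(a). For simple fences, apply Lemma \ref{fences}(b) to the components of the intersections of the open discs of $C_i$ with those of $C_{i+1}$; these components are simply connected. The new fence serves a short interval around $y_i$. Insert all these short intervals into the subdivision and renumber.

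By (T1), choose compactly supported homeomorphisms $\phi_i$ that make $C_i\cup C_{i+1}$ standard, for $0\le i\le N$, where $C_0=C_{N+1}=\emptyset$. Let $Z^i$ be the union of the slices over $[y_{i-1},y_i]$. Apply the hypothesis to $\phi_{i-1}(Z^i)$, its fence $\phi_{i-1}(C_i)$, and $h=\phi_i\phi_{i-1}^{-1}$. We get a path of homeomorphisms $\varphi_y$, $y\in[y_{i-1},y_i]$, from $\phi_{i-1}$ to $\phi_i$, such that every $\varphi_y(Z^i)$ has $\mathcal P$. Concatenate these paths, extend them constantly outside $[y_0,y_N]$, and put $\Phi(s,x,y)=(\varphi_y(s,x),y)$.
\end{proof}

Write $\widehat F=F\times\mathrm{id}$ and $\widehat S=S\times\mathrm{id}$ for the fold and the switch acting on $\R^3$. We treat data with split slices first.

\begin{proposition}\label{onefold}
Let $X\subset\R^3$ be a labeled set whose slices are all split. There are homeomorphisms $\Phi_2,\Phi_3$ of $\R^3$ such that the second coordinate of $\Phi_3\circ\widehat F\circ\Phi_2$ differs from $l$ by less than $1/4$ on $X_l$, for all $l$.
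\end{proposition}

\begin{proof}
We apply Lemma \ref{patch} with simple fences and the property of being sorted. Let $B_1,\dots,B_m$ be the discs of a standard simple fence of $Z$. An isotopy keeps $Z$ sorted as long as the discs lie over disjoint intervals, since each vertical line then meets at most one class. So, after a slide, we may assume that $h$ permutes the $B_j$.

Two neighboring discs can be exchanged in either direction while $Z$ stays sorted. Let their labels be $l\le l'$, giving an empty disc any label. Shrink both discs inside their vertical strips. If the disc labeled $l$ is to pass with the smaller $x$, place it near $x=1$ and the other near $x=2$. Otherwise place it near $x=-1$ and the other near $x=-2$. Move them past each other horizontally, and expand each into the former place of the other. A product $k$ of such exchanges has the same braid as $h$. By (T2), we can continue from $k$ to $h$ while the discs stay in place. This verifies the hypothesis of Lemma \ref{patch}, and we obtain $\Phi_2$ such that all slices of $\Phi_2(X)$ are sorted.

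Put $Y=\widehat F\Phi_2(X)$. On each line parallel to the second axis, the classes of $Y$ occur in increasing order. So for each $p=(s,y)$ there is an increasing homeomorphism $\lambda_p$ of $\R$ with $|\lambda_p(w)-l|<1/4$ whenever $(s,w,y)\in Y_l$. By compactness the same $\lambda_p$ works on all nearby lines. Average these homeomorphisms with a locally finite partition of unity on the $(s,y)$-plane. The result $\lambda(s,w,y)$ is continuous, is an increasing homeomorphism in $w$, and satisfies the same inequalities. Take $\Phi_3(s,w,y)=(s,\lambda(s,w,y),y)$.
\end{proof}

The switch removes the assumption on the slices.

\begin{theorem}\label{topological}
For every labeled set $X\subset\R^3$ there are homeomorphisms $\Phi_1,\Phi_2,\Phi_3$ of $\R^3$ such that the second coordinate of
\[
\Phi_3\circ\widehat F\circ\Phi_2\circ\widehat S\circ\Phi_1
\]
differs from $l$ by less than $1/4$ on $X_l$, for all $l$.
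\end{theorem}

\begin{proof}
Apply Lemma \ref{patch} with ordinary fences and the property ``$S(Z)$ is split''. Its hypotheses hold by Lemma \ref{fences}(a) and Proposition \ref{connected}. We obtain $\Phi_1$ such that $\widehat S\Phi_1(X)$ is a labeled set with split slices. Apply Proposition \ref{onefold} to this set.
\end{proof}

\section{Neural Networks as Gluing Maps}

We now show that each gluing map costs one extra neuron. It is enough to realize the switch up to homeomorphisms, and the next lemma recognizes it.

\begin{lemma}\label{recognize}
Let $W':\R^2\to\R$ be continuous and piecewise linear, with finitely many pieces, and let $a<c<b$. Assume the following.
\begin{enumerate}
\item For $s\notin(a,b)$, the function $W'(s,\cdot)$ strictly decreases and then strictly increases.
\item For $s\in(a,b)$, it has four strictly monotone pieces, with local minima at $p_1(s)<p_2(s)$ and a local maximum at $r(s)$ between them. These three points extend continuously to $[a,b]$, with $p_1(a)<r(a)=p_2(a)$ and $p_1(b)=r(b)<p_2(b)$.
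\item The two local minimum values agree only at $s=c$.
\end{enumerate}
Then $S=\Psi\circ S'\circ\Phi$ for some homeomorphisms $\Phi,\Psi$ of the plane, where $S'(s,x)=(s,W'(s,x))$.
\end{lemma}

\begin{proof}
Reparametrize $s$ so that $(a,c,b)=(-1,0,1)$. For $|s|\le1$, the values of $W'$ at $p_1,p_2,r$ satisfy the same equalities and inequalities as $s,-s,1$. Let $\psi_s$ be the increasing homeomorphism of $\R$ that takes the first triple to the second, is affine between these values, and has slope one outside them. For $\pm s>1$, obtain $\psi_s$ from $\psi_{\pm1}$ by translating its graph so that the point corresponding to the minimum value moves to $(\min_xW'(s,x),-|s|)$. Then $\Psi(s,w)=(s,\psi_s(w))$ is a homeomorphism.

The functions $\widetilde W(s,\cdot)=\psi_s\circ W'(s,\cdot)$ and $W(s,\cdot)$ now have the same sequence of extreme values. For $s<1$, let $V(s,x)$ be $-1$ plus the total variation of $\widetilde W(s,\cdot)$ from its leftmost local minimum to $x$, counted negatively to the left. For $s>-1$, use $+1$ and the rightmost local minimum instead. The definitions agree for $|s|<1$, where the variation between the minima is $(1-s)+(1+s)=2$.

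The function $V$ is continuous because the turning points vary continuously, and it is an increasing homeomorphism in $x$. Since $W$ has slopes $\pm1$ in $x$, we have $\widetilde W(s,x)=W(s,V(s,x))$. Let $\Phi$ be the inverse of $(s,x)\mapsto(s,V(s,x))$.
\end{proof}

\begin{proposition}\label{layers}
Up to homeomorphisms of the plane on both sides, each of $F$ and $S$ is a layer $\R^2\to\R^3$ followed by a linear map $\R^3\to\R^2$.
\end{proposition}

\begin{proof}
For the fold use the neurons $\sigma(s),\sigma(x),\sigma(-x)$ and the identity $\sigma(x)+\sigma(-x)=(1-\alpha)|x|$.

For the switch use the layer
\[
(z_1,z_2)\longmapsto\big(\sigma(z_1),\ \sigma(z_2),\ \sigma(z_1-z_2+2)\big).
\]
Define $(s,x)$ by $s+x=\sigma(z_1)$ and $s-x=\sigma(z_2)$. This is a homeomorphic change of the input coordinates. Put $\beta=1/\alpha$ and choose $2<\gamma<1+\beta$. A linear map of the three neurons gives $(s,W')$, where
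\[
W'(s,x)=\sigma(q(s,x))-\gamma x,\qquad q(s,x)=\sigma^{-1}(s+x)-\sigma^{-1}(s-x)+2.
\]
The slope $\partial_xq$ is $1+\beta$ for $|x|>|s|$. For $|x|<|s|$ it is $2$ if $s>0$ and $2\beta$ if $s<0$. So $q(s,\cdot)$ increases and has a unique zero $p_1(s)$. To the left of this zero, $\partial_xW'\le2\alpha\beta-\gamma<0$. To the right of it, $\partial_xW'$ is negative where $|x|<s$ and positive elsewhere.

For $s>0$ we have $q=2x+2$ on $|x|\le s$, so $p_1(s)<-s$ exactly when $s<1$. Hence condition (1) of Lemma \ref{recognize} holds with $(a,b)=(0,1)$. Condition (2) holds with
\[
p_1(s)=-\frac{2+(\beta-1)s}{\beta+1},\qquad r(s)=-s,\qquad p_2(s)=s.
\]
The difference of the two minimum values is $-\gamma p_1(s)-(2s+2-\gamma s)$. It is affine in $s$, equal to $2\gamma/(\beta+1)-2<0$ at $s=0$ and to $2\gamma-4>0$ at $s=1$. This gives condition (3).
\end{proof}

\begin{theorem}\label{main}
Fix any slope $0<\alpha<1$.
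\begin{enumerate}
\item[(a)] Every labeled set in $\R^3$ is classified by a network in which two hidden layers have width $4$ and all others have width $3$.
\item[(b)] If all slices are split, one layer of width $4$ suffices. One such layer also suffices for every labeled polygonal link or finite polygonal graph.
\item[(c)] Every labeled set in $\R^2$ is classified by a network in which one hidden layer has width $3$ and all others have width $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Add the neuron $\sigma(y)$ to each layer of Proposition \ref{layers}. Since $\sigma$ is a homeomorphism, this realizes $\widehat S$ and $\widehat F$, up to homeomorphisms of $\R^3$, by a layer of width $4$ followed by a linear map. So the map of Theorem \ref{topological} is a composite of two such layers with their linear maps and three homeomorphisms.

By Theorem \ref{known}, replace the homeomorphisms by narrow networks, and merge consecutive affine maps. Composition is continuous for uniform convergence on compact sets. We therefore obtain a network with the stated widths and a scalar output $\lambda$ satisfying $|\lambda-l|<1/2$ on $X_l$. Take as final outputs the $d$ affine functions
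\[
2j\lambda-j^2=\lambda^2-(\lambda-j)^2,\qquad 1\le j\le d.
\]
On $X_l$ the output with $j=l$ is strictly the largest. This proves (a).

Parts (b) and (c) follow in the same way from Propositions \ref{onefold} and \ref{plane}. After a generic rotation, the slices of a finite polygonal graph are finite sets and hence are split.
\end{proof}

The same argument applies to residual networks. A \textit{residual block with $r$ neurons} on $\R^3$ is a map $z\mapsto z+\sum_{j=1}^rv_j\ReLU(a_j\cdot z+b_j)$.

\begin{theorem}
Every labeled set in $\R^3$ is classified by a composite of residual blocks on $\R^3$ followed by an affine map. One block has three neurons and all the others have one.
\end{theorem}

\begin{proof}
On a compact set, blocks with one neuron realize translations and, using large biases, the maps $z\mapsto z+v(a\cdot z)$. These generate all affine maps of $\R^3$. Such blocks also apply $\sigma(x)=x+(1-\alpha)\ReLU(-x)$ or $|x|=x+2\ReLU(-x)$ to one coordinate. Thus they realize narrow networks and the fold. For the switch, replace $x$ by
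\[
W'(s,x)=x+2\ReLU(-x-1)-2\ReLU(-x-s)+2\ReLU(1-x).
\]
For $|s|<1$ this has turning points $-1,-s,1$ and local minimum values $1+2s$ and $1$. For $|s|\ge1$ it has a single turning point. So Lemma \ref{recognize} applies, and we finish as in Theorem \ref{main}.
\end{proof}

\section{Shape of Data and the Number of Extra Neurons}

We close with lower bounds. The first is the known obstruction of \cite{Olah,Johnson,NMH}, whose short proof we recall. The second is a standard count of linear pieces, and shows that Theorem \ref{main} has no analogue on the line.

\begin{proposition}\label{lower}
\leavevmode
\begin{enumerate}
\item[(a)] No narrow network on $\R^n$ classifies the origin against the unit sphere.
\item[(b)] A network on $\R$ that classifies $m+1$ points with two alternating labels has at least $\log_3m$ extra neurons.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Classifying a compact set is an open condition on the weights. So we may assume that the hidden layers are homeomorphisms and that the difference of the two outputs is a nonconstant affine function of the last layer. The set receiving the label of the origin is then the image of a half-space under a homeomorphism of $\R^n$. It is connected and unbounded, so it meets the sphere.

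(b) Cut the network at its layers of width one. Each resulting map $\R\to\R$, before the activation at its end, has at most $\prod(n_i+1)$ linear pieces, where the product runs over the wider layers it contains. The activation is monotone, and the number of monotone pieces is submultiplicative under composition. Since $n_i+1\le3^{n_i-1}$ for $n_i\ge2$, a network with $e$ extra neurons gives a difference of outputs with at most $3^e$ monotone pieces. At least $m$ are needed.
\end{proof}

Together with Theorem \ref{main}, this gives the following picture.

\begin{enumerate}
\item The number of extra neurons needed in the worst case is unbounded on the line, exactly one in the plane, and one or two in space. For curves with different labels and nonzero linking number it is exactly one, by Theorem \ref{main}(b) and \cite{RL}.
\item In the plane and in space, no Betti number, nesting depth or knot invariant can force more than two extra neurons. Any further complexity of the data can be absorbed by narrow layers. Our proof gives no bound on the number of these layers.
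\item We have not decided whether one extra neuron always suffices in $\R^3$, or whether a bounded number suffices in $\R^n$ for $n\ge4$. Our method would require a version of Proposition \ref{connected} for families with several parameters. It also uses the empty space between the classes, so it proves exact classification and makes no claim about uniform approximation of continuous functions.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Cerf} J. Cerf, La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie, \textit{Publ. Math. IH\'ES} 39 (1970).

\bibitem{CW} B. Chu and B. Weinkove, The minimal width of neural networks and immersions of real projective space, arXiv:2610.20229.

\bibitem{DLJC} Y. Duan, L. Li, G. Ji and Y. Cai, Vanilla feedforward neural networks as a discretization of dynamical systems, \textit{J. Sci. Comput.} 101 (2024).

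\bibitem{FM} B. Farb and D. Margalit, \textit{A Primer on Mapping Class Groups}, Princeton University Press, 2012.

\bibitem{GS} W. Guss and R. Salakhutdinov, On characterizing the capacity of neural networks using algebraic topology, arXiv:1802.04443.

\bibitem{HI} M. Hajij and K. Istvan, Topological deep learning: classification neural networks, arXiv:2102.08354.

\bibitem{HI2} M. Hajij and K. Istvan, A topological framework for deep learning, arXiv:2008.13697.

\bibitem{HS} B. Hanin and M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.

\bibitem{Hwang} G. Hwang, Minimum width for deep, narrow MLP: a diffeomorphism approach, arXiv:2308.15873.

\bibitem{Johnson} J. Johnson, Deep, skinny neural networks are not universal approximators, \textit{ICLR}, 2019.

\bibitem{LY} S. Lee and J. C. Ye, Data topology-dependent upper bounds of neural network widths, arXiv:2305.16375.

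\bibitem{LJ} H. Lin and S. Jegelka, ResNet with one-neuron hidden layers is a universal approximator, \textit{NeurIPS}, 2018.

\bibitem{Moise} E. Moise, \textit{Geometric Topology in Dimensions 2 and 3}, Springer, 1977.

\bibitem{Mont} J. M. Montesinos, 4-manifolds, 3-fold covering spaces and ribbons, \textit{Trans. Amer. Math. Soc.} 245 (1978).

\bibitem{Munkres} J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, \textit{Ann. of Math.} 72 (1960).

\bibitem{NMH} Q. Nguyen, M. C. Mukkamala and M. Hein, Neural networks should be wide enough to learn disconnected decision regions, \textit{ICML}, 2018.

\bibitem{Olah} C. Olah, Neural networks, manifolds, and topology, blog post, 2014.

\bibitem{RL} J. Ren and L.-H. Lim, Low-dimensional topology of deep neural networks, \textit{ICML}, 2026, arXiv:2606.31856.

\bibitem{YZZ} X.-S. Yang, X. Zhou and Q. Zhou, Relocation of compact sets in $\R^n$ by diffeomorphisms and linear separability of datasets in $\R^n$, arXiv:2604.21393.

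\bibitem{ZZY} Q. Zhou, X. Zhou and X.-S. Yang, Minimum block width for universal approximation by residual neural networks with inner width one, arXiv:2607.04597.

\end{thebibliography}

\end{document}
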